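# When can self-training be done in polynomial time? A sharp threshold for one-hidden-layer networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-training fits a model to pseudo labels that another model has produced. Its most general guarantees assume that the data expand within each class, and they concern the global minimizer of a nonconvex objective. This paper asks when an efficient algorithm can attain such guarantees. We consider examples with two views, each separated with a margin by a wide one-hidden-layer ReLU network, under arbitrary input distributions. Let $\lambda$ be the fraction of each class on which the views are independent, and let $\pi$ be the probability of the larger class. Statistically, one label suffices for every $\lambda>0$. Computationally, there is a sharp threshold at $\lambda=\pi$. Above it, a polynomial-time algorithm reaches any target error from one label. Below it, no efficient statistical query algorithm improves on a given teacher, even if the teacher is 99.9% accurate, the classes are linearly separable, and the expansion is nearly perfect. We also identify the teachers that do help below the threshold: an arbitrarily weak one suffices if its advantage holds at every input.

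## 1 Introduction

In self-training, a teacher model labels unlabeled data and a student is trained on the result (Scudder, 1965; Yarowsky, 1995). In many successful versions the two models see different views of an example, such as two modalities or two augmentations (Blum & Mitchell, 1998; Xie et al., 2020; Sohn et al., 2020). The hope is that the student will surpass the teacher with almost no true labels.

The theory for neural networks is of two kinds. The first follows an efficient algorithm on a specific distribution. Zhang et al. (2022) study one-hidden-layer networks with Gaussian inputs and a good initialization, and obtain a constant-factor saving in labels. In their model the unlabeled inputs carry no information about the target. The second kind covers general distributions. Wei et al. (2021) show that a student can correct its teacher whenever each class satisfies an expansion condition. As Zhang et al. point out, that guarantee is for a global minimizer, and no efficient way to find one is given.

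It is therefore natural to ask whether expansion allows *efficient* self-training, at least for networks that are easy to learn from labels. We answer this in the two-view model.

**Contributions.** The *overlap* $\lambda$ is the weight of the independent component in the joint law of the two views within a class. The remaining part may be arbitrarily dependent.

**1. Polynomial-time learning from one label above the threshold.** If $\lambda$ exceeds the larger class probability $\pi$, a teacher trained on unlabeled pairs produces pseudo labels that are accurate enough to reach any target error. The input distributions are arbitrary, and no warm start is needed.

**2. Weak-to-strong generalization at every overlap.** For every $\lambda>0$, the same algorithm succeeds from any teacher whose vote is positively associated with the true class at every student input.

**3. A lower bound matching both results.** If both conditions fail by an arbitrarily small constant, then statistical query learners need superpolynomial resources to improve on the teacher. Thus expansion alone does not make self-training efficient in this model of computation.

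### 1.1 Related works

**Co-training.** For views that are independent given the label ($\lambda=1$), Blum & Mitchell (1998) boost any weak teacher, and Balcan & Blum (2010) learn linear separators from one label. Balcan, Blum & Yang (2004) replace independence by expansion, but need a learner that works from positive examples alone. Efficient co-training under weaker assumptions was raised by Balcan & Blum (2007).

The closest work is Blum & Mansour (2017). They co-train homogeneous linear separators under weak dependence, of which our overlap condition is a form, provided that the data have their center of mass at the origin. We follow them in relaxing a pair of separators to a bilinear form, and rule R1 below corresponds to their centered case. Theorems 1 and 2 need no centering. Theorem 3 shows that centering cannot simply be dropped for small $\lambda$.

**Self-training.** Expansion also underlies the guarantees of HaoChen et al. (2021) and Lang et al. (2024). Efficient analyses of linear models include Frei et al. (2022) for mixtures and Wu et al. (2026) for regression. Azar & Nadler (2024) study the computational value of unlabeled data in sparse Gaussian classification.

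**Supervised learning and noise.** Positive combinations of ReLUs are learnable in polynomial time from Gaussian examples (Diakonikolas et al., 2026; Zheng, 2026). General one-hidden-layer networks are hard even with labels (Klivans & Sherstov, 2009; Li et al., 2024), so we use a class that is easy with labels under every distribution. Our inverse-margin weights come from Massart-noise learning (Diakonikolas, Gouleakis & Tzamos, 2019; Chandrasekaran et al., 2024). The lower bound uses the hidden-direction method of Diakonikolas, Kane & Stewart (2017). The idea of a low-degree threshold that hides from much higher moments is from Daniely (2016) and Diakonikolas & Kane (2022).

Section 2 sets up the problem, Section 3 states the results, and Section 4 concludes. Complete proofs are in the Appendix.

## 2 Formalizing two-view self-training: notation, formulation, and algorithm

**Problem formulation.** An example is a triple $(x,x',y)$. The views $x,x'$ lie in the unit ball of $\mathbb R^d$, and $y\in\{\pm1\}$. An unlabeled example is a pair $(x,x')$. A teacher is a function $h(x)\in\{\pm1\}$ that the learner can evaluate. The goal is to predict $y$ from either view. Write $\pi=\max_c\Pr(y=c)$ and $[t]_+=\max(t,0)$.

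> **Table 1: Self-training with a contrastive teacher**
>
> (S1) Train a score on pairs of views that is high on true pairs and low on some mismatched pairs.
>
> (S2) Fix a mismatched pair with a low score. Give confident pseudo labels to the inputs that score low against its members.
>
> (S3) Pass these pseudo labels to the other view and train a student.
>
> (S4) Repeat, and keep a nonconstant student whose two views agree. Use one label to name the classes.

**Model and assumptions.**

**(A1) Margin.** There are functions $\mathsf a,\mathsf a':\mathbb R^d\to[-1,1]$ and $\gamma\in(0,1)$ such that, almost surely,
$$y\,\mathbb E_{w}\big[\mathsf a(w)[w^Tx]_+\big]\ge\gamma,\qquad y\,\mathbb E_{w}\big[\mathsf a'(w)[w^Tx']_+\big]\ge\gamma,\qquad w\sim\mathcal N(0,I_d).$$
A unit linear separator $r$ with margin $\gamma_0$ satisfies this with $\gamma=\gamma_0/3$: take $\mathsf a(w)=\operatorname{sign}(r^Tw)$.

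**(A2) Overlap.** For both classes $c$, as measures,
$$\operatorname{Law}(x,x'\mid y=c)\ \ge\ \lambda\,\operatorname{Law}(x\mid y=c)\otimes\operatorname{Law}(x'\mid y=c).$$

A teacher has **local edge** $\beta$ if, almost surely,
$$y\,\big(\mathbb E[h(x)\mid x']-\mathbb E h(x)\big)\ge\beta. \tag{1}$$
For conditionally independent views, every teacher that is positively correlated with $y$ has a positive local edge.

**Statistical queries.** A statistical query (SQ) of tolerance $\tau$ is a function $f(x,x')\in[-1,1]$. It is answered by some number within $\tau$ of $\mathbb Ef$ (Kearns, 1998). Our lower bound also gives the learner individual labeled examples. It covers iterative self-training with any architecture, loss and confidence rule, provided the unlabeled data enter through bounded averages known to inverse-polynomial accuracy.

## 3 Theoretical results

**The challenge of efficient self-training.** Fix any $\lambda>0$. Two classifiers that nearly always agree on true pairs, and that are far from constant, must be close to the truth up to sign (Lemma 2). So exhaustive search learns from one label and polynomially many unlabeled pairs. The difficulty is that constant classifiers agree perfectly, and excluding them is a nonconvex constraint.

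### 3.1 Informal key findings

**1. The transition is all or nothing.** Take balanced classes. If $\lambda>1/2$, one label gives arbitrarily small error. If $\lambda<1/2$, an efficient SQ student may do no better than guessing.

**2. A teacher's accuracy does not determine its value.** A barely accurate teacher with a positive local edge is enough. A 99.9% accurate teacher without one can be useless.

### 3.2 Formal theory of learning from one label

*Takeaways of Theorems 1 and 2:* Large overlap or a positive local edge lets unlabeled pairs replace all labels but one.

**Theorem 1.** *Let $\alpha,\varepsilon\in(0,1)$. Assume (A1) and (A2) with $\lambda\ge\pi+\alpha$. Given $\gamma,\alpha,\varepsilon$, Algorithm 1 uses one labeled example, and its running time and number of unlabeled examples are $\operatorname{poly}(d,1/\gamma,1/\alpha,1/\varepsilon)$. With probability at least $0.9$ it returns, for each view, a one-hidden-layer ReLU network of width $O(d/\gamma^2)$ whose sign has error at most $\varepsilon$.*

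**Theorem 2.** *The same conclusion holds under (A1) and (A2) with only $\lambda\ge\alpha$, if the algorithm is given a teacher with local edge $\alpha$.*

### 3.3 Formal theory below the threshold

*Takeaways of Theorem 3:* Neither condition can be relaxed by a constant. The hard problems are easy for the perceptron with polynomially many labels, and for exhaustive search with one label.

**Theorem 3.** *Fix $\pi\in[\frac12,1)$, $e\in(0,\frac12)$, $\xi>0$ and $C\ge1$. There is $c>0$ such that, for all large $d$, there are a teacher $h$ and a finite family of distributions with the following properties.*

*(a) We have $\Pr(y=1)=\pi$. Both views are linearly separable, and (A1) holds with $\gamma=d^{-2}$.*

*(b) (A2) holds with $\lambda=\pi-\xi$. In each class, the $\chi^2$-divergence of the law of $(x,x')$ from the product of its marginals is at most $\xi$.*

*(c) The teacher has error $e$ on each class and local edge $-\xi$.*

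*(d) Consider any learner that uses at most $d^c$ labeled examples and $2^{d^c}$ statistical queries of tolerance $d^{-C}$. Draw the distribution uniformly from the family. The queries can be answered validly so that, with probability at least $1-2^{-d^c}$, the output has error at least $\min(e,1-\pi)-\xi$, even if it sees both views. If it sees only $x'$, its error is at least $1-\pi-\xi$.*

Property (b) is a strong form of expansion. By Cauchy–Schwarz, sets of class-conditional probabilities $a$ and $b$ in the two views have joint probability within $\sqrt{\xi ab}$ of $ab$.

It also gives the vertex expansion of Wei et al., with masking of one view as the transformation. Let $S$ be a set of examples in one class, and let $m$ be the class-conditional probability of sharing a view with a member of $S$. Then $\Pr(S)\le m^2+\sqrt\xi\,m$. So sets of probability at most $e$ expand by a factor of at least $\min\{(2e)^{-1/2},(4\xi)^{-1/2}\}$.

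### 3.4 The main proof idea

The product of the two true networks is a bilinear score. It is positive on pairs with equal labels and negative on the others. By (A2), any score that is high on almost all true pairs is high on almost all pairs with equal labels. A low score therefore certifies opposite labels, and the task is to find a score that is sometimes low.

If $\lambda>\pi$, the law of true pairs minus the law of mismatched pairs has the same sign as the true score at every point. Every positive reweighting of this difference thus correlates with the true score. Weighting by the reciprocal of the current score makes its correlation with the current score vanish, unless that score is sometimes low. So gradient steps make progress until certificates appear.

For the lower bound, the negative class occupies $O(\sqrt D)$ thin slabs in a hidden direction. We subtract a copy of its first $D$ moments from the law of positive pairs. The labels then have degree $O(\sqrt D)$, while the unlabeled pairs look Gaussian up to degree $D$. The subtraction lowers the overlap to $\pi$, up to an arbitrarily small loss.

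## 4 Conclusion

For two-view self-training, the statistical threshold is $\lambda=0$ and the computational threshold is $\lambda=\pi$. Between them, a teacher with a positive local edge restores efficiency, while high accuracy alone does not.

The results have limits. The labels are binary, the hidden layer is random and fixed, and the polynomials are large. The lower bound holds for statistical query learners rather than for all algorithms. A cryptographic version and a multiclass threshold remain open.

# Appendix

## A Overview of the proofs

Appendix B specifies the algorithm, and Appendix C states five lemmas. Theorems 1 and 2 are proved together in Appendix D. Theorem 3 is proved in Appendix E, and the lemmas in Appendix F.

## B The self-training algorithm

We may assume $\varepsilon\le\alpha/100$. Set
$$\theta=\frac{\gamma^2}{16},\quad \varepsilon_1=\frac{\alpha\varepsilon}{8},\quad \Delta=\frac{\alpha\theta^2}{8},\quad p_0=\frac{\Delta\theta^2}{432},\quad \iota=10^{-6}\varepsilon_1\theta\alpha^3p_0^3,$$
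$$\Lambda=\frac{216}{\alpha\iota\theta^3},\qquad L=\Lambda+\frac{16}{\theta},\qquad T=\lceil(2L/\Delta)^2\rceil.$$
In particular, $T\ge\iota^{-2}$ and $T\ge128/\theta^2$.

Let $K=\lceil C_*d/\gamma^2\rceil$ for a large absolute constant $C_*$. Draw $w_1,\dots,w_K\sim\mathcal N(0,I_d)$ independently, and put
$$\Phi(x)=\frac1{2\sqrt K}\big([w_j^Tx]_+\big)_{j\le K},\qquad u=\Phi(x),\qquad v=\Phi(x').$$
Let $\mathcal B$ be the unit Frobenius ball of $K\times K$ matrices. Define
$$O_W=\{(u,v):u^TWv<\theta/2\},\qquad \psi(t)=1/\max(t,\theta/8).$$
A tilde marks an independent example. Every gradient step uses fresh examples. If there is no teacher, take $h\equiv1$.

**Algorithm 1.** Run $\lceil 12000/(\alpha p_0)^2\rceil$ independent trials of steps 1–4, and then run step 5.

1. *Contrastive teacher.* Let $\hat u$ be the mean of $T$ fresh copies of $u$. Choose one of the following four rules uniformly at random:
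$$\begin{aligned}
\text{R0}:\quad&\Gamma=\psi(u^TWv)\,uv^T-\psi(u^TW\tilde v)\,u\tilde v^T,\\
\text{R}\pm:\quad&\Gamma=\pm\big(h(x)-h(\tilde x)\big)\,\psi(\hat u^TWv)\,\hat uv^T,\\
\text{R1}:\quad&\Gamma=-u\tilde v^T.
\end{aligned}$$
Starting from $W_0=0$, add $H/(L\sqrt T)$ and project onto $\mathcal B$ at each step, where
$$H=\Gamma+\Lambda\mathbf 1\{(u,v)\in O_W\}\,uv^T.$$
Let $W$ be uniformly random among $W_0,\dots,W_{T-1}$.

2. *Pseudo labels.* Take $u_0$ and $v_0$ from two independent examples. Put $A=\{u:(u,v_0)\in O_W\}$ and $B=\{v:(u_0,v)\in O_W\}$.

3. *Student.* Run $T$ steps of projected stochastic subgradient descent over $\mathcal B$, from $0$ and with step size $1/(2\sqrt T)$, on
$$\mathcal L(V)=\mathbb E[\theta-u^TVv]_++\mathbb E\Big(\mathbf 1\{v\in B,\ \tilde u\in A\}\,[\theta+u^TV\tilde v]_+\Big).$$
Let $V$ be the average iterate.

4. *Candidate.* Take $u_1$ and $v_1$ from two independent examples. Put
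$$\hat h(x)=-\operatorname{sign}(\Phi(x)^TVv_1),\qquad \hat h'(x')=\operatorname{sign}(u_1^TV\Phi(x')).$$

5. *Selection.* For every candidate, estimate $\Pr(\hat h\ne\hat h')$ and $\Pr(\hat h'=1)$ to within $\varepsilon_1$ from fresh pairs. Keep a candidate whose estimated disagreement is at most $3\varepsilon_1$ and for which both values of $\hat h'$ have estimated probability at least $\alpha/4$. Negate both classifiers if $\hat h'$ errs on the labeled example.

The gradients in a trial can be replaced by SQ estimates of their means. A trial then uses only four individual examples, so it is a learner of the kind covered by Theorem 3.

## C Preliminary lemmas

**Lemma 1 (Random hidden layer).** *Assume (A1). With probability at least $0.98$, $\|\Phi\|\le1$ on the unit ball, and there are vectors $a,a'$ of norm at most $1$ with $y\,a^Tu\ge\gamma/4$ and $y\,a'^Tv\ge\gamma/4$ almost surely.*

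**Lemma 2 (Agreement identifies the labels).** *Assume (A2). Suppose that $\Pr(\hat h(x)\ne\hat h'(x'))\le\delta$ and that $\hat h'$ takes each value with probability greater than $\delta/\lambda$. Then, for some common sign $c$, both $c\hat h$ and $c\hat h'$ have error at most $2\delta/\lambda$.*

**Lemma 3 (Zinkevich, 2003).** *Let $W_0=0$, and let $W_{t+1}$ be the projection of $W_t+H_t/(L\sqrt T)$ onto $\mathcal B$, where $\|H_t\|_F\le L$. Then every $W^*\in\mathcal B$ satisfies $\sum_{t<T}\langle H_t,W^*-W_t\rangle\le L\sqrt T$.*

Let $\mu$ be the standard Gaussian measure on $\mathbb R$.

**Lemma 4 (Moment matching).** *For every $\kappa>0$ and $C_0\ge1$, there exist integers $k\ge1$ and $D\ge C_0k$, a polynomial $F$ of degree $k$, a number $c_0>0$, probability measures $\nu_-,\nu_0$ with bounded densities relative to $\mu$, and a function $b:\mathbb R\to[-\kappa,1+\kappa]$ such that:*

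*(i) $F(t)\le-c_0(1+t^2)^{k/2}$ on the support of $\nu_-$, and $F(t)\ge c_0(1+t^2)^{k/2}$ on the support of $\nu_0$;*

*(ii) every polynomial $p$ of degree at most $D$ satisfies $\int p\,d\nu_0=\int p\,d\mu$ and $\int p\,b\,d\nu_0=\int p\,d\nu_-$.*

**Lemma 5 (cf. Feldman et al., 2017).** *Let the probability measures $P_r$ have densities $L_r\le C_1$ relative to $P_0$. Suppose that $|\mathbb E_0(L_r-1)(L_{r'}-1)|\le\tau^2/2$ for $r\ne r'$. Then, for every $f$ with $|f|\le1$, at most $4C_1^2/\tau^2$ indices satisfy $|\mathbb E_rf-\mathbb E_0f|>\tau$.*

## D Proof of Theorems 1 and 2

In both theorems $\lambda\ge\alpha$, and each class has probability at least $\alpha/3$. For Theorem 1 this follows from $1-\pi\ge\lambda-\pi$. For Theorem 2, the variable $\mathbb E[h\mid x']-\mathbb Eh$ has mean zero and lies in $[-2,2]$. So (1) gives $\alpha\Pr(y=c)\le2\Pr(y=-c)$ for both $c$.

Condition on the event of Lemma 1. Each of $u$ and $v$ now determines its label. Let $P$ be the law of $(u,v)$, let $P_\times$ be the product of its marginals, and let $\mathcal S$ be the set of pairs with equal labels. Put $W^*=aa'^T\in\mathcal B$. Then $u^TW^*v\ge\theta$ on $\mathcal S$, and $u^TW^*v\le-\theta$ off $\mathcal S$. By (A2),
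$$P\ge(\lambda/\pi)P_\times\ \text{ on }\mathcal S,\qquad P=0\ \text{ off }\mathcal S. \tag{2}$$
Write $p(W)=P_\times(O_W)$ and $\zeta(W)=P(O_W)$. For $|t|\le1$,
$$\psi(t)\ge1,\qquad 0\le1-t\psi(t)\le(9/\theta)\mathbf 1\{t<\theta/8\}. \tag{3}$$

Steps 1–4 below analyze a single trial.

**Step 1: one rule makes progress.** Let $\bar u=\mathbb Eu$. Since $\mathbb E\|\hat u-\bar u\|^2\le1/T$, we have $\|\hat u-\bar u\|\le\theta/8$ with probability at least $1/2$. Assume this holds. We claim that one of the four rules satisfies
$$\langle\mathbb E\Gamma,W^*-W\rangle\ge\Delta-108\,p(W)/\theta^2\qquad\text{for all }W\in\mathcal B. \tag{4}$$

*Under Theorem 1,* use R0. By (2), $P-P_\times$ is at least $\alpha P_\times$ on $\mathcal S$ and equals $-P_\times$ elsewhere. Hence
$$\langle\mathbb E\Gamma,W^*\rangle=\int\psi(u^TWv)\,u^TW^*v\;d(P-P_\times)\ge\alpha\theta.$$
By (3), $\langle\mathbb E\Gamma,W\rangle\le9p(W)/\theta$. This gives (4).

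*Under Theorem 2, if $|a^T\hat u|\ge\theta/8$,* use the rule R$\pm$ whose sign is that of $a^T\hat u$. By (1),
$$\langle\mathbb E\Gamma,W^*\rangle=|a^T\hat u|\;\mathbb E\big[(\mathbb E[h\mid x']-\mathbb Eh)\,\psi(\hat u^TWv)\,a'^Tv\big]\ge\frac\theta8\,\alpha\sqrt\theta\ge\Delta.$$
Since $h(x)-h(\tilde x)$ has mean zero, (3) gives
$$\langle\mathbb E\Gamma,W\rangle\le(18/\theta)\Pr(\hat u^TWv<\theta/8).$$
Let $p_v=\Pr_{\tilde u}((\tilde u,v)\in O_W)$. Scores lie in $[-1,1]$, so
$$\bar u^TWv\ge\theta/2-\tfrac32p_v. \tag{5}$$
If $\hat u^TWv<\theta/8$, then $\bar u^TWv<\theta/4$, and so $p_v>\theta/6$. By Markov's inequality this has probability at most $6p(W)/\theta$. This gives (4).

*Under Theorem 2, if $|a^T\hat u|<\theta/8$,* use R1. Here $|a^T\bar u|\le\theta/4$, so $\langle\mathbb E\Gamma,W^*\rangle\ge-\theta/4$. Averaging (5) gives $-\langle\mathbb E\Gamma,W\rangle\ge\theta/2-\frac32p(W)$. This again gives (4).

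A correct rule is chosen with probability at least $1/4$. Condition on this as well.

**Step 2: the teacher finds certificates.** On a true pair in $O_W$ we have $u^T(W^*-W)v\ge\theta/2$. Combining this with (4) and the value of $\Lambda$,
$$\langle\mathbb EH,W^*-W\rangle\ge\Delta-\frac{108}{\theta^2}\Big(p(W)-\frac{\zeta(W)}{\alpha\iota}\Big).$$
Every rule has $\|H\|_F\le L$. By Lemma 3, the expectation of the left side at a uniformly random iterate is at most $L/\sqrt T\le\Delta/2$. Thus $p(W)-\zeta(W)/(\alpha\iota)$ has expectation at least $2p_0$. It never exceeds $1$, so it is at least $p_0$ with probability at least $p_0$. In that event $\zeta(W)\le\alpha\iota$, and (2) gives
$$P_\times(O_W)\ge p_0,\qquad P_\times(O_W\cap\mathcal S)\le\iota. \tag{6}$$

**Step 3: the pseudo labels are nearly clean.** Fix $W$ satisfying (6). From the event $(u_0,v_0)\in O_W\setminus\mathcal S$, remove the outcomes in which any of the following holds:

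- $\Pr(v\in B)<p_0/8$;
- $\Pr(u\in A)<p_0/8$;
- $\Pr(v\in B,\ (u_0,v)\in\mathcal S)>8\iota/p_0$;
- $\Pr(u\in A,\ (u,v_0)\in\mathcal S)>8\iota/p_0$.

Each removal costs at most $p_0/8$, by Fubini's theorem for the first two and by Markov's inequality for the last two. The remaining probability is at least $p_0-\iota-p_0/2\ge p_0/4$.

Condition on what remains. Let $c$ be the label of $v_0$, so that $u_0$ has label $-c$. Since $\iota\le p_0^2/128$,
$$\Pr(v\in B,\,y=c),\ \ \Pr(u\in A,\,y=-c)\ \ge\ p_0/16, \tag{7}$$
$$\Pr(v\in B,\,y=-c),\ \ \Pr(u\in A,\,y=c)\ \le\ 8\iota/p_0. \tag{8}$$

**Step 4: the student is accurate.** The first term of $\mathcal L(W^*)$ is zero. The integrand of the second is at most $2$, and it vanishes unless $y=\tilde y$. So (8) gives $\mathcal L(W^*)\le32\iota/p_0$. The loss is convex, with stochastic subgradients of norm at most $2$. By Lemma 3,
$$\mathbb E\mathcal L(V)\le\mathcal L(W^*)+2/\sqrt T\le34\iota/p_0.$$
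With probability at least $1/2$ we therefore have $\mathcal L(V)\le68\iota/p_0$. Assume this holds.

Let $\mathcal E_1$ be the set of pairs in $\mathcal S$ with $u^TVv\le0$. Let $\mathcal E_2$ be the set of pairs with labels $(c,-c)$ and $u^TVv\ge0$. By (2), the first term of $\mathcal L(V)$ is at least $\theta\alpha P_\times(\mathcal E_1)$.

By (A2) and (7), the measure $\Pr(u\in\cdot\,,\,v\in B,\,y=c)$ dominates $(\alpha p_0/16)\operatorname{Law}(u\mid y=c)$. The analogous bound holds for $\tilde v$ on the event $\{\tilde u\in A,\ \tilde y=-c\}$. So the second term is at least $\theta(\alpha p_0/16)^2P_\times(\mathcal E_2)$. For $\mathcal E=\mathcal E_1\cup\mathcal E_2$ we obtain
$$P_\times(\mathcal E)\le\frac{256\cdot68\,\iota}{\theta\alpha^2p_0^3}\le\frac{\alpha\varepsilon_1}{6}.$$

By Markov's inequality, with probability at least $\alpha/3-\alpha/6$ the point $u_1$ has label $c$ and $\Pr_v((u_1,v)\in\mathcal E)\le\varepsilon_1$. Then $\Pr(\hat h'\ne cy)\le\varepsilon_1$. Independently, with probability at least $\alpha/6$, the point $v_1$ has label $-c$ and $\Pr_u((u,v_1)\in\mathcal E)\le\varepsilon_1$. Then $\Pr(\hat h\ne cy)\le\varepsilon_1$.

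**Step 5: selection.** A trial passes Steps 1–4 with probability at least
$$\frac12\cdot\frac14\cdot p_0\cdot\frac{p_0}4\cdot\frac12\cdot\Big(\frac\alpha6\Big)^2=\frac{(\alpha p_0)^2}{2304}.$$
So some trial passes with probability at least $0.99$. By Hoeffding's inequality, polynomially many pairs make all the selection estimates accurate with probability at least $0.99$.

A passing trial has disagreement at most $2\varepsilon_1$, and each value of its $\hat h'$ has probability at least $\alpha/3-\varepsilon_1$. It therefore meets the selection criteria.

Conversely, any candidate that meets the criteria has disagreement at most $4\varepsilon_1$. Each value of its $\hat h'$ has probability at least $\alpha/4-\varepsilon_1>4\varepsilon_1/\alpha$. By Lemma 2, both of its errors are at most $8\varepsilon_1/\alpha=\varepsilon$, up to a common sign. The labeled example picks this sign correctly with probability at least $1-\varepsilon$.

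The total failure probability is at most $0.05$. All parameters are polynomial, and each classifier is the sign of a network with $K$ neurons. $\qquad\blacksquare$

## E Proof of Theorem 3

Apply Lemma 4 with $C_0=17C$ and with a small $\kappa$ that depends on $\pi,e,\xi$. Taking $p=1$ there gives $\int b\,d\nu_0=1$.

**Step 1: the latent law.** Let $\sigma_y(s)=1-e$ if $s=y$, and $\sigma_y(s)=e$ if $s=-y$. Put
$$m_s=\frac{(1-\pi)\sigma_-(s)}{\pi\sigma_+(s)}\le\frac1e,\qquad \bar m=\sum_s\sigma_+(s)m_s=\frac{1-\pi}{\pi}.$$
Draw $y=1$ with probability $\pi$. Given $y$, draw $(s,t,t')\in\{\pm1\}\times\mathbb R^2$ from
$$\begin{aligned}
y=-1:&\quad \sigma_-(s)\,\nu_-(dt)\,\nu_-(dt'),\\
y=+1:&\quad \sigma_+(s)\big[1+m_s(1-bb')\big]\,\nu_0(dt)\,\nu_0(dt'),
\end{aligned} \tag{9}$$
where $b=b(t)$ and $b'=b(t')$. For small $\kappa$ the bracket is at least $1/2$. Both lines are then probability measures, and $s$ has law $\sigma_y$. The first view will contain $(s,t)$ and the second will contain $t'$. The teacher outputs $s$, so its error is $e$ on each class.

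After summing over $y$, the part of the law with a given $s$ is
$$\Pr(s)\,\nu_0\otimes\nu_0+(1-\pi)\sigma_-(s)\big[\nu_-\otimes\nu_--(b\nu_0)\otimes(b\nu_0)\big].$$
Lemma 4(ii) therefore gives
$$\mathbb E[t^it'^j\mid s]=\int t^i\,d\mu\int t^j\,d\mu\qquad\text{for }i,j\le D. \tag{10}$$

**Step 2: overlap and local edge.** In the negative class the two views are independent. In the positive class their marginals are $\sigma_+(s)[1+m_s(1-b)]\nu_0$ and $[1+\bar m(1-b')]\nu_0$. So the density of the joint law relative to the product of the marginals is
$$\varrho=\frac{1+m_s(1-bb')}{[1+m_s(1-b)]\,[1+\bar m(1-b')]}.$$
If $b,b'\in[0,1]$, then $1-bb'\ge1-b$, and hence $\varrho\ge1/(1+\bar m)=\pi$. By uniform continuity, $\varrho\ge\pi-\xi$ on $[-\kappa,1+\kappa]^2$ for small $\kappa$.

The nonnegative function $1+\kappa-b$ has $\nu_0$-integral $\kappa$. Thus $b\to1$ in $\nu_0$-probability as $\kappa\to0$. The ratio $\varrho$ and the two marginal densities relative to $\nu_0$ are bounded uniformly for small $\kappa$, and $\varrho=1$ at $b=b'=1$. So the $\chi^2$-divergence tends to zero. This proves (b) for the latent law.

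Next, $\mathbb Es=(1-2e)(2\pi-1)$. On the negative class, $\mathbb E[s\mid t']=-(1-2e)<\mathbb Es$. On the positive class,
$$\mathbb E[s\mid t']=(1-2e)\,\frac{1-\bar m(1-b')}{1+\bar m(1-b')}.$$
This is increasing in $b'$ and equals $\mathbb Es$ at $b'=0$. Since $b'\ge-\kappa$, (c) holds for small $\kappa$.

Now fix $\kappa$. Everything defined so far is independent of $d$.

**Step 3: hiding the direction.** Let $n$ be the largest integer with $(n+1)^k<d$, so that $d\le(n+2)^k$. For a unit vector $r\in\mathbb R^n$, put
$$z=tr+z_\perp,\qquad z'=t'r+z'_\perp.$$
Here $z_\perp$ and $z'_\perp$ are independent standard Gaussians on $r^\perp$, each conditioned to have norm at most $n$. Define
$$\Psi(z)=\frac{(1,z)^{\otimes k}}{(1+\|z\|^2)^{k/2}},\qquad x=\frac{(s,\Psi(z))}{\sqrt2},\qquad x'=\frac{(0,\Psi(z'))}{\sqrt2},$$
and pad both views with zeros to dimension $d$. The map $\Psi$ is injective and the added noise is independent, so (b) and (c) persist.

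Write $F(t)=\sum_jF_jt^j$ and set $Z_r=\sum_jF_j\,(0,r)^{\otimes j}\otimes(1,0)^{\otimes(k-j)}$. Its norm is a constant. Lemma 4(i) gives
$$y\,\langle Z_r,\Psi(z)\rangle=\frac{yF(t)}{(1+\|z\|^2)^{k/2}}\ge\frac{c_0}{(1+n^2)^{k/2}}\ge\frac{c_0}{d}.$$
The same holds for $z'$. This proves (a) for large $d$.

Let $r$ range over a set $U$ of $2^{\Omega(\sqrt n)}$ unit vectors with $|r^Tr'|\le n^{-1/4}$ for all $r\ne r'$. Random unit vectors give such a set, by concentration on the sphere and a union bound.

**Step 4: the lower bound.** Let $P_r^*$ be the law of $(y,s,z,z')$. Let $P_r$ be the same law without the conditioning on $z_\perp,z'_\perp$. For large $n$, their total variation distance is at most $2^{-n}$, and $P_r^*\le2P_r$.

Let $P_0$ have the same law of $(y,s)$, with $z,z'$ independent standard Gaussians that are independent of $(y,s)$. The density $L_r=dP_r/dP_0$ is a fixed function of $(y,s,r^Tz,r^Tz')$ and is bounded by a constant $C_1$.

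Expand it in orthonormal Hermite polynomials of its last two arguments, with coefficients $\ell_{ij}(y,s)$. Then $\ell_{00}=1$, and for $r\ne r'$,
$$|\mathbb E_0(L_r-1)(L_{r'}-1)|=\Big|\sum_{i+j\ge1}\mathbb E[\ell_{ij}^2]\,(r^Tr')^{i+j}\Big|\le C_1^2n^{-1/4}. \tag{11}$$
For the densities of the unlabeled data $(s,z,z')$, equation (10) removes all terms with $i+j\le D$. Their correlations are thus at most $C_1^2n^{-(D+1)/4}$.

Let $\tau=d^{-C}$. We have $\tau^2\ge n^{-4kC}$ and $D\ge17kC$. So for large $n$, Lemma 5 applies to the unlabeled laws with tolerance $\tau/2$. For each query, its $P_0$-expectation is therefore a valid answer under $P_r^*$ for all but $16C_1^2/\tau^2$ directions.

By (11), Lemma 5 also applies to the labeled laws with tolerance $\xi/2$. So for each fixed classifier, its errors under $P_r^*$ and $P_0$ differ by at most $\xi$ for all but $16C_1^2/\xi^2$ directions.

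Answer each query by its $P_0$-expectation whenever this is valid, and exactly otherwise. Fix the learner's coins and labeled sample, and consider the run in which every answer is the $P_0$-expectation. This run determines at most $2^{d^c}$ queries and one classifier. Hence it determines a set of at most
$$N_{\rm bad}=16C_1^2\big(2^{d^c}/\tau^2+1/\xi^2\big)$$
exceptional directions. For any other $r$, the actual run coincides with this one, and the output's error is at least its $P_0$-error minus $\xi$.

The labeled sample has density at most $(2C_1)^{d^c}$ relative to a sample from $P_0$, and the latter does not depend on $r$. So a uniform $r\in U$ is exceptional with probability at most
$$(2C_1)^{d^c}N_{\rm bad}/|U|.$$
Take $c=1/(3k)$. Then $d^c\le(n+2)^{1/3}$, and this probability is at most $2^{-d^c}$ for large $d$.

Under $P_0$, the view $x'$ is independent of $y$, so a classifier of $x'$ has error at least $1-\pi$. A classifier of both views gains information only from $s$. Its error is at least
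$$\sum_s\min\{\pi\sigma_+(s),(1-\pi)\sigma_-(s)\}=\min(e,1-\pi).$$
This proves (d). $\qquad\blacksquare$

## F Proof of the preliminary lemmas

### F.1 Proof of Lemma 1

Let $f(x)=\mathbb E_w[\mathsf a(w)[w^Tx]_+]$, and let $f_K$ be the corresponding average over $w_1,\dots,w_K$. Symmetrization and the contraction inequality give $\mathbb E\sup_{\|x\|\le1}|f_K(x)-f(x)|\le4\sqrt{d/K}$. For large $C_*$, with probability at least $0.99$ this supremum is at most $\gamma/2$ for both $\mathsf a$ and $\mathsf a'$.

The vector $a=K^{-1/2}(\mathsf a(w_j))_j$ has norm at most $1$ and satisfies $a^T\Phi=f_K/2$. Define $a'$ in the same way. Finally, with probability at least $0.99$ the matrix with rows $w_j$ has operator norm at most $2\sqrt K$, which gives $\|\Phi\|\le1$. $\blacksquare$

### F.2 Proof of Lemma 2

Let $z_c$ be the more likely value of $\hat h'$ on class $c$. With independent views, the disagreement on this class would be at least $\Pr(\hat h'\ne z_c\mid y=c)$. So (A2) gives $\Pr(\hat h'\ne z_y)\le\delta/\lambda$. The assumption on $\hat h'$ then forces $z_1\ne z_{-1}$. Also $\Pr(\hat h\ne z_y)\le\delta/\lambda+\delta$. $\blacksquare$

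### F.3 Proof of Lemma 3

Put $\eta=1/(L\sqrt T)$. Projection onto $\mathcal B$ does not increase the distance to $W^*$, so
$$2\eta\langle H_t,W^*-W_t\rangle\le\|W_t-W^*\|_F^2-\|W_{t+1}-W^*\|_F^2+\eta^2L^2.$$
Summing over $t$ proves the claim. $\blacksquare$

### F.4 Proof of Lemma 4

Fix a small $\delta>0$, and choose $R\ge1$ with $\mu([-R,R])\ge1-\delta$. Let $g$ be the Gaussian density. For a polynomial $p$ of degree at most $D$, write $\|p\|=\int|p|\,d\mu$.

We first prove a Bernstein-type inequality, with an absolute constant $C_2$:
$$\int_{-R}^R|(pg)'|\,dt\le C_2(\sqrt D+R)\|p\|. \tag{12}$$
The Fourier transform of $pg$ is bounded by $\|p\|$. It has the form $q(\omega)\exp(-\omega^2/2)$ with $\deg q\le D$. So $|q|\le\exp(D/2)\|p\|$ on $[-\sqrt D,\sqrt D]$. Outside this interval, Chebyshev's growth bound gives
$$|q(\omega)|\le\exp(D/2)\,(2|\omega|/\sqrt D)^D\|p\|.$$
Hence the transform is at most $\exp(-\omega^2/4)\|p\|$ for $|\omega|\ge\Omega:=4\sqrt D$.

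Fix a Schwartz function $J$ whose Fourier transform takes values in $[0,1]$ and equals $1$ on $[-1,1]$. Put $J_\Omega(t)=\Omega J(\Omega t)$. The derivative of $(pg)*J_\Omega$ has $L^1$ norm at most $\Omega\|J'\|_1\|p\|$. By Fourier inversion, the derivative of $pg-(pg)*J_\Omega$ is bounded pointwise by $\|p\|$. This proves (12).

Now split $[-R,R]$ into $m=\lceil2RC_2(\sqrt D+R)/\delta\rceil$ cells of equal length $\ell$, with midpoints $t_j$. By (12),
$$\Big|\sum_j\ell g(t_j)p(t_j)-\int_{-R}^Rp\,d\mu\Big|\le\delta\|p\|. \tag{13}$$
Put $k=2m$. Since $k=O(\sqrt D)$, we can fix $D$ with $D\ge C_0k$. Taking $p=1$ in (13) shows that $Z=\sum_j\ell g(t_j)=1+O(\delta)$.

For $0<\eta<\ell/6$, let $\nu_-$ spread mass $\ell g(t_j)/Z$ uniformly over each interval $[t_j-\eta,t_j+\eta]$. Put
$$G=\{t:|t-t_j|\ge3\eta\text{ for all }j\},\qquad F(t)=\prod_j\big((t-t_j)^2-4\eta^2\big).$$
The function $F(t)/(1+t^2)^{k/2}$ is negative on the support of $\nu_-$, is positive on $G$, and tends to $1$ at infinity. So (i) holds for any $\nu_0$ supported on $G$.

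Polynomials of degree at most $D$ form a finite-dimensional space. Letting $\eta\to0$ and using (13), we can therefore fix $\eta$ so that, for all such $p$,
$$\Big|\int_{G^c}p\,d\mu\Big|\le\delta\int_G|p|\,d\mu,\qquad \Big|\int p\,d\nu_--\int_{G\cap[-R,R]}p\,d\mu\Big|\le O(\delta)\int_G|p|\,d\mu.$$
The implied constants are absolute. By the Hahn–Banach theorem and $L^1$–$L^\infty$ duality, the two functionals inside the absolute values equal $\int_Gpf_0\,d\mu$ and $\int_Gpf_1\,d\mu$, for some functions with $|f_0|,|f_1|=O(\delta)$. Define
$$\nu_0=(1+f_0)\,\mu|_G,\qquad b=\frac{\mathbf 1_{[-R,R]}+f_1}{1+f_0}\ \text{ on }G,\qquad b=0\ \text{ off }G.$$
Then (ii) holds, and its case $p=1$ shows that $\nu_0$ is a probability measure. For small $\delta$, the values of $b$ lie in $[-\kappa,1+\kappa]$. $\blacksquare$

### F.5 Proof of Lemma 5

Suppose that $\mathbb E_rf-\mathbb E_0f>\tau$ for $N$ indices. Summing over them and applying Cauchy–Schwarz,
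$$N^2\tau^2\le\mathbb E_0\Big(\sum_r(L_r-1)\Big)^2\le NC_1^2+N^2\tau^2/2.$$
So $N\le2C_1^2/\tau^2$. The same argument applies to $-f$. $\blacksquare$
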